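\documentclass[1p]{elsarticle}
\usepackage{mathtools,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{observation}{Observation}

\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\uu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lp}[2]{\mathrm L_{#1}(#2)}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Whitney inequalities for ANOVA approximation with arbitrarily distributed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we determine how well a continuous function on $[-1,1]^d$ can be approximated by sums of functions of at most $s$ variables if all its mixed differences over $r+1$ disjoint groups of variables are at most $\eps$. For fixed $r$ and all $r\le s<d$, the largest possible error of best uniform approximation has the exact order $(d/s)^{r-1}\eps$ if $r\ge2$ and $\log(2d/s)\,\eps$ if $r=1$. This is also the least-squares error under the least favorable distribution of the nodes. For uniform approximation by linear methods the order is $(d/s)^r\eps$. For $r\ge2$ and bounded polynomials of sufficiently high degree, we deduce that distribution-free learning from scattered data ceases to have polynomial sample complexity at the scale $\eps\asymp d^{1-r}$.
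\end{abstract}

\maketitle

\section{Introduction}

A successful way to learn a function $f\colon[-1,1]^d\to\mathbb R$ from scattered data is to fit a sum of functions that depend on at most $s$ variables each. Potts and Schmischke \cite{PS} do this by least squares in polynomial spaces derived from the analysis of variance (ANOVA) decomposition. Their one assumption is that $f$ has a low superposition dimension, cf.\ \cite{CMO}, and it is motivated by the principle that interactions of many factors are weak. The superposition dimension, however, refers to a product weight, while scattered data come with a distribution of their own and often have dependent variables. This raises the question whether weak interactions justify the truncated model for such data, and how large $s$ has to be.

We take the principle in a strong form that does not refer to a weight. We assume that the joint interaction of any $r+1$ disjoint \emph{groups} of variables is small, and we measure this by the largest mixed difference $\Omega_r(f)$ over such groups. If the variables are independent, then truncation at order $r$ causes a mean square error bounded by a multiple of $\Omega_r(f)^2$, for every $d$. The largest least-squares error over all distributions, on the other hand, equals the error $E_s(f)$ of best uniform approximation. We are therefore looking for an inequality of Whitney type, cf.\ \cite{Wh}. Our main result is that
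\begin{equation}\label{eq:main}
\sup\bigl\{E_s(f)\colon f\in C([-1,1]^d),\ \Omega_r(f)\le1\bigr\}\asymp
\begin{cases}\log(2d/s)&\colon r=1\\ (d/s)^{r-1}&\colon r\ge2\end{cases}
\end{equation}
for all $r\le s<d$, with constants that depend only on $r$. For polynomials $f$, the upper bound is achieved within the spaces of \cite{PS} and without raising the degree. The best linear method has the larger constant $(d/s)^r$.

This has consequences for every learning method. Let $r\ge2$, and consider polynomials of degree less than $N$ in each variable with $\|f\|_\infty\le1$ and $\Omega_r(f)\le\eta^{r-1}\le1$. If $d\eta$ and $N\eta^2$ exceed a constant, then $N^{\Theta(d\eta)}$ samples are necessary and sufficient to reach a fixed small error under all distributions. Hence interactions that are weak, but of fixed size, do not break the curse of dimensionality. For $s=r\ge2$ we also treat distributions whose density with respect to a product measure is at most $\mathrm e^H$, $3\le H\le d\log d$. Here we determine the constant only up to a factor $\log d$.

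The closest earlier work is that of Brudnyi and Kalton \cite{BK} on Whitney's inequality for polynomials of total degree $r$ on convex bodies in $\mathbb R^n$. They found the order $\log n$ of the largest constant for $r=1$. For $r\ge2$ and symmetric bodies they placed it between $n^{1/2}$ and $n^{(r-1)/2}\log n$, and they pointed out the gap between linear and nonlinear methods. Their bounds involve the dimension of the body, and the body belonging to our problem, a product of $d$ sets of probability measures, is infinite-dimensional. The case $r=s=1$ of \eqref{eq:main} is close to their arguments and to an example of Ribe \cite{Ri}. For binary variables and $r=s=1$ the constant is bounded, by the theorem of Kalton and Roberts \cite{KR}. Truncation errors under bounds on derivatives and under restrictions on the dependence were studied in \cite{HP}. For ANOVA models with dependent variables we refer to \cite{St,PW,FBGL}, and for recovery under the assumption that the truncation error is small to \cite{FS}.

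Our upper bound combines two known devices. One is the recombination of measures from population genetics, see \cite{RRS}, and the other is the dyadic extrapolation behind Marchaud's inequality, see \cite[Chapter 2]{DL}. The new point is that, under balanced recombination, the integral of a function of order $r$ is a polynomial of degree $r-1$, and not $r$, in the block size. The lower bound uses random codes as in list decoding, cf.\ \cite{El}.

The paper is organized in the following way. Section~\ref{sec:pre} fixes the notation and provides an extrapolation lemma. Section~\ref{sec:anova} relates interactions of groups to the ANOVA decomposition. We prove \eqref{eq:main} and its linear counterpart in Section~\ref{sec:approx}, and turn to scattered data in Section~\ref{sec:learn}.

\section{Prerequisites, Notation and Polynomial Spaces}\label{sec:pre}

Let $Q=[-1,1]^d$ and $\D=\{1,\dots,d\}$. For $\uu\subseteq\D$ we write $(\y_{\uu},\x)$ for the point that has the coordinates of $\y$ in $\uu$ and those of $\x$ elsewhere. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O(\cdot)$ depend only on $r$, or on $t$ in Lemma~\ref{lem:extra}. For $\tau\ge1$ we set
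\[
\rho_1(\tau)\coloneqq\log(2\tau),\qquad \rho_r(\tau)\coloneqq\tau^{r-1},\quad r\ge2 .
\]

A function has \textbf{order} $s$ if it is a sum of functions of at most $s$ variables each, and $V_s$ is the space of such sums with continuous terms. We denote by $\Pi_N$ the polynomials of degree less than $N$ in each variable. The subspace $\Pi_{N,s}$ is spanned by the monomials in $\Pi_N$ that involve at most $s$ variables. This is the space used in \cite{PS} for the superposition threshold $s$ and a common bandwidth $N$. To treat all cases at once, we put $\Pi_\infty\coloneqq C(Q)$ and $\Pi_{\infty,s}\coloneqq V_s$. The errors of best approximation are
\[
E_{N,s}(f)\coloneqq\inf_{g\in\Pi_{N,s}}\|f-g\|_\infty,\qquad E_s(f)\coloneqq E_{\infty,s}(f).
\]

Let $E_{N,s}(f)>0$. By the theorems of Hahn--Banach and Riesz, this error is the integral of $f$ against a signed measure of total variation one that annihilates $\Pi_{N,s}$. Since this space contains the constants, there are probability measures $\mu^+,\mu^-$ with
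\begin{equation}\label{eq:dual}
2E_{N,s}(f)=\int f\,\mathrm d(\mu^+-\mu^-),\qquad \int g\,\mathrm d(\mu^+-\mu^-)=0,\quad g\in\Pi_{N,s}.
\end{equation}
For $\mu=(\mu^++\mu^-)/2$ and $g\in\Pi_{N,s}$ we get $E_{N,s}(f)\le\|f-g\|_{\Lp1\mu}$. Consequently,
\begin{equation}\label{eq:minimax}
E_{N,s}(f)=\max_\mu\ \dist_{\Lp2\mu}(f,\Pi_{N,s}),
\end{equation}
where $\mu$ runs through all probability measures on $Q$.

The next lemma controls a function that is nearly polynomial on every dyadic scale.

\begin{lemma}\label{lem:extra}
Let $K\ge t\ge1$ be integers, $L=2^t\,t!$, $n=2^K\,t!$ and $\delta\ge0$. Let $\beta$ be a real function on the divisors of $n$ with $|\beta(j)|\le\delta$ for $j=1,\dots,t$. Assume that for every $\ell$ with $\ell L\mid n$ there is a polynomial $\pi_\ell$ of degree less than $t$ such that
\[
|\beta(\ell j)-\pi_\ell(j)|\le\delta\quad\text{for all } j\mid L .
\]
Then $|\beta(n)|\lesssim\rho_t(n)\,\delta$.
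\end{lemma}

\begin{proof}
On $[1,L]$, a polynomial of degree less than $t$ is bounded by a constant times its largest absolute value at any $t$ distinct integers of this interval. We apply this to $\pi_1$ and find that $b_k\coloneqq\beta(2^k)$ is $\mathcal O(\delta)$ for $k\le t$.

Let $(Sb)_k=b_{k+1}$ and $b^{(i)}\coloneqq\prod_{j=i}^{t-1}(S-2^j)\,b$ for $0\le i\le t$, so that $b^{(t)}=b$. The full product annihilates $k\mapsto\pi(2^k)$ whenever $\deg\pi<t$. The assumption for $\ell=2^k$ therefore gives $b^{(0)}_k=\mathcal O(\delta)$ for $0\le k\le K-t$. Moreover,
\[
b^{(i+1)}_0=\mathcal O(\delta),\qquad b^{(i+1)}_{k+1}=2^i\,b^{(i+1)}_k+b^{(i)}_k,\quad 0\le k\le K-t+i .
\]
For $i=0$ this yields $|b^{(1)}_k|\lesssim(k+1)\delta$. For $i\ge1$ we obtain inductively $\sum_k2^{-ik}|b^{(i)}_k|\lesssim\delta$, and hence $|b^{(i+1)}_k|\lesssim2^{ik}\delta$. Thus $|b_k|\lesssim\rho_t(n)\delta$ for all $k\le K$. Finally, let $\ell=2^{K-t}$. The values of $\pi_\ell$ at $1,2,4,\dots,2^{t-1}$ are $\mathcal O(\rho_t(n)\delta)$. The same then holds for $\pi_\ell(L)$ and for $\beta(\ell L)=\beta(n)$.
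\end{proof}

\section{Analysis of Variance and Interactions of Groups}\label{sec:anova}

Let $\uu_0,\dots,\uu_r\subseteq\D$ be pairwise disjoint, and write $\uu(J)=\bigcup_{j\in J}\uu_j$. For $\x,\y\in Q$ we define the \textbf{group difference}
\begin{equation}\label{eq:diff}
\Delta_{\uu_0,\dots,\uu_r}f(\x,\y)\coloneqq\sum_{J\subseteq\{0,\dots,r\}}(-1)^{|J|}f(\y_{\uu(J)},\x).
\end{equation}
The \textbf{interaction modulus} $\Omega_r(f)$ is the supremum of the absolute values of all these differences. We use the same definition on finite grids. The differences annihilate functions of order $r$, so that $\Omega_r(f)\le2^{r+1}E_r(f)$.

Suppose that the variables are divided into $r+1$ independent groups, with an arbitrary distribution inside each group. The ANOVA term belonging to all $r+1$ groups is then the mean of \eqref{eq:diff} over $\y$, and is bounded by $\Omega_r(f)$. For symmetric two-point distributions it equals $\pm2^{-r-1}$ times a single difference. Up to the factor $2^{r+1}$, the modulus is thus the largest possible standard deviation of an interaction of $r+1$ independent groups.

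For a product probability measure $\omega$, let $f=\sum_{\uu\subseteq\D}f_{\uu}$ be the ANOVA decomposition and $\mathrm T_rf=\sum_{|\uu|\le r}f_{\uu}$ its truncation. The following elementary estimate, in the spirit of \cite{LO}, serves for comparison.

\begin{observation}\label{obs}
We have $\|f-\mathrm T_rf\|_{\Lp2\omega}\le\mathrm e^{(r+1)/2}\,\Omega_r(f)$. Indeed, assign the variables independently and uniformly to $r+1$ groups. The term belonging to all groups is the sum of those $f_{\uu}$ for which $\uu$ meets every group, and its squared norm is at most $\Omega_r(f)^2$. A set with $|\uu|>r$ meets every group with probability at least $(r+1)!/(r+1)^{r+1}\ge\mathrm e^{-r-1}$. The claim follows from orthogonality by taking expectations.
\end{observation}

For a bounded number of groups, a uniform estimate follows from the anchored decomposition, see \cite{KSWW}.

\begin{lemma}\label{lem:few}
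Let $f\in C(Q)$ and let $\uu_1,\dots,\uu_L$ be a partition of $\D$ into possibly empty groups. There are continuous functions $g_J$, depending only on $\x_{\uu(J)}$, such that
\[
\Bigl\|f-\sum_{J\subseteq\{1,\dots,L\},\ |J|\le r}g_J\Bigr\|_\infty\le3^L\,\Omega_r(f).
\]
\end{lemma}

\begin{proof}
We set $g_J(\x)=\sum_{I\subseteq J}(-1)^{|J|-|I|}f(\x_{\uu(I)},\bm0)$. By M\"obius inversion, the sum of all $g_J$ is $f$. If $|J|>r$, then $g_J(\x)$ is a signed sum of $2^{|J|-r-1}$ group differences. Since $\sum_J2^{|J|}=3^L$, the estimate follows.
\end{proof}

\section{Approximation Error}\label{sec:approx}

Throughout this section we assume $1\le r\le s<d$. In both upper bounds we first merge variables into \textbf{cells}. Given $t\in\{r,r+1\}$, let $n$ be the smallest number of the form $2^K\,t!$ with $K\ge t$ and $n\ge2rd/s$. Then $n\lesssim d/s$. As $\lfloor s/r\rfloor\ge s/(2r)$, we can split $\D$ into $n$ labeled, possibly empty cells with at most $\lfloor s/r\rfloor$ variables each. Any $r$ cells then contain at most $s$ variables.

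\subsection{Upper Bound by Recombination}

We take $t=r$ and $L=2^r\,r!$. For a probability measure $\mu$ on $Q$ and a partition $P$ of $\D$, the \textbf{recombination} $\mu_P$ is the product of the marginals of $\mu$ on the blocks of $P$. In other words, each block is copied from its own independent sample of $\mu$. For $\ell\mid n$ we define
\[
\alpha_\mu(\ell)\coloneqq\E_P\int f\,\mathrm d\mu_P ,
\]
where $P$ is a uniformly random partition of the $n$ cells into blocks of $\ell$ cells.

\begin{lemma}\label{lem:recomb}
Let $f\in C(Q)$ and $\ell L\mid n$. For every probability measure $\mu$ there is a polynomial $\pi$ of degree at most $r-1$ such that
\[
|\alpha_\mu(\ell j)-\pi(j)|\le3^L\,\Omega_r(f)\quad\text{for all } j\mid L .
\]
\end{lemma}

\begin{proof}
We arrange the cells uniformly at random in a table with $n/(\ell L)$ rows, $L$ columns and $\ell$ cells per entry. Let $\nu$ be the recombination of $\mu$ along the rows. For $j\mid L$, let $R$ be an independent and uniformly random partition of the columns into classes of $j$ columns. Then $\nu_R=\mu_P$, where the blocks of $P$ are the intersections of rows and classes. By symmetry, $P$ is a uniformly random partition into blocks of $\ell j$ cells. Hence $\alpha_\mu(\ell j)$ is the mean of $\E_R\int f\,\mathrm d\nu_R$ over all tables.

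Now we fix the table and apply Lemma~\ref{lem:few} to its columns. It suffices to show that $\E_R\int g_J\,\mathrm d\nu_R$ is a polynomial of degree at most $r-1$ in $j$ whenever $k\coloneqq|J|\le r$. This is clear for $k=0$. For $k\ge1$, the integral depends on $R$ only through the partition that $R$ induces on $J$. Write $(x)_k=x(x-1)\cdots(x-k+1)$. A given partition of $J$ into $a$ parts of sizes $k_1,\dots,k_a$ is induced with probability
\[
\frac{(L/j)_a\prod_{i=1}^a(j)_{k_i}}{(L)_k}
=\frac{1}{(L)_k}\prod_{i=0}^{a-1}(L-ij)\prod_{i=1}^a(j-1)_{k_i-1}.
\]
This is a polynomial in $j$ of degree $(a-1)+(k-a)=k-1\le r-1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $1\le r\le s<d$ and $2\le N\le\infty$. Every $f\in\Pi_N$ satisfies
\[
E_{N,s}(f)\lesssim\rho_r(d/s)\,\Omega_r(f).
\]
\end{theorem}

\begin{proof}
We may assume $E_{N,s}(f)>0$. With $\mu^\pm$ from \eqref{eq:dual} we set $\beta=\alpha_{\mu^+}-\alpha_{\mu^-}$, so that $\beta(n)=2E_{N,s}(f)$.

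Let $P$ have blocks of at most $r$ cells, and hence of at most $s$ variables. If $N=\infty$, then $\mu^+$ and $\mu^-$ have the same marginal on each block, i.e., $\mu^+_P=\mu^-_P$. If $N<\infty$, then the integral of a monomial from $\Pi_N$ against $\mu^\pm_P$ is a product of integrals of monomials from $\Pi_{N,s}$ against $\mu^\pm$, and these do not depend on the sign. In both cases $\beta(1)=\dots=\beta(r)=0$.

By Lemma~\ref{lem:recomb}, we can apply Lemma~\ref{lem:extra} with $t=r$ and $\delta=2\cdot3^L\Omega_r(f)$. The claim follows since $n\lesssim d/s$.
\end{proof}

\subsection{Lower Bound by Random Codes}

We construct polynomials with weak interactions that take arbitrarily prescribed signs on a large set of nodes.

\begin{lemma}\label{lem:code}
Let $r,m,q$ be positive integers with $8m\le d$ and $q\ge(d/m)^2$. There are distinct nodes $\x_1,\dots,\x_{q^m}$ in a tensor grid with $q$ points per direction that have the following property. For all signs $\sigma_j\in\{-1,1\}$ there is $f\in\Pi_{2q}$ with
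\[
f(\x_j)=\sigma_j\ \text{ for all } j,\qquad\|f\|_\infty\le8,\qquad\Omega_r(f)\lesssim1/\rho_r(d/m).
\]
\end{lemma}

\begin{proof}
\emph{The nodes.} Let $G=\{1,\dots,q\}^d$ and $\lambda=4m$. We draw $\bm c_1,\dots,\bm c_{q^m}$ independently and uniformly from $G$. For $\z\in G$, let $A_j(\z)$ be the number of coordinates in which $\z$ and $\bm c_j$ agree, and let $Y_j=A_j\mathbf 1_{\{A_j\ge\lambda\}}$. For integers $a\ge\lambda$ we have
\[
\mathbb P(A_j(\z)\ge a)\le\Bigl(\frac{\mathrm ed}{aq}\Bigr)^a\le q^{-a/2}.
\]
Since $q\ge64$, this gives $\E\,q^{Y_j(\z)/4}\le1+\sum_{a\ge\lambda}q^{-a/4}\le1+2q^{-m}$. By independence and Markov's inequality, $\mathbb P(\sum_jY_j(\z)>8d)\le\mathrm e^2q^{-2d}$. The probability that this happens for some $\z\in G$ is less than $1/2$. The probability that two of the $\bm c_j$ agree in at least $\lambda$ coordinates is at most $\binom{q^m}{2}q^{-2m}<1/2$. We can therefore fix the $\bm c_j$ such that
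\begin{equation}\label{eq:code}
\sum_jY_j(\z)\le8d\quad\text{for all }\z\in G,\qquad A_j(\bm c_l)<\lambda\quad\text{for } j\ne l.
\end{equation}

\emph{A function on the grid.} We set $F=\sum_j\sigma_jh(A_j)$, where $h(a)=0$ for $a<\lambda$ and, for $a\ge\lambda$,
\[
h(a)=\frac ad\cdot\frac{\log(a/\lambda)}{\log(d/\lambda)}\quad\text{if } r=1,\qquad h(a)=\Bigl(\frac ad\Bigr)^r\quad\text{if } r\ge2 .
\]
The first profile is modeled on \cite{Ri}. We have $0\le h(A_j)\le Y_j/d$ and $h(d)=1$. Thus \eqref{eq:code} yields $|F|\le8$ and $F(\bm c_j)=\sigma_j$.

Consider one group difference of $F$, and let $a_j$ be the maximum of $A_j$ over its $2^{r+1}$ points. Only indices in $\mathcal J=\{j\colon a_j\ge\lambda\}$ contribute, and \eqref{eq:code} shows
\[
\lambda\,|\mathcal J|\le\sum_{j\in\mathcal J}a_j\le2^{r+4}d .
\]
Let $r\ge2$. The function $(A_j/d)^r$ has order $r$, so its difference vanishes, and it deviates from $h(A_j)$ by at most $(\lambda/d)^r$. The difference of $F$ is therefore at most
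\[
2^{r+1}\,|\mathcal J|\,(\lambda/d)^r\le2^{2r+5}(\lambda/d)^{r-1}
\]
in absolute value. For $r=1$ we compare $h(A_j)$ with the additive function $A_jh(a_j)/a_j$ instead. They agree where $A_j=0$, and for $0<a\le a_j$ we have
\[
\Bigl|h(a)-\frac{a\,h(a_j)}{a_j}\Bigr|\le\frac{a\log(a_j/a)}{d\log(d/\lambda)}\le\frac{a_j}{d\log(d/\lambda)} .
\]
This gives the bound $128/\log(d/\lambda)$. As $d/\lambda\ge2$, we obtain $\Omega_r(F)\lesssim1/\rho_r(d/m)$ in both cases.

\emph{The polynomial.} Let $\xi_1,\dots,\xi_q$ be the zeros of the Chebyshev polynomial of degree $q$. The fundamental polynomials $p_1,\dots,p_q$ of Hermite--Fej\'er interpolation at these points have degree at most $2q-1$, are non-negative on $[-1,1]$, sum to one, and satisfy $p_l(\xi_k)=\delta_{l,k}$, see \cite{Riv}. We define
\begin{equation}\label{eq:fejer}
f(\x)\coloneqq\sum_{\z\in G}F(\z)\prod_{i=1}^dp_{z_i}(x_i).
\end{equation}
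Then $f\in\Pi_{2q}$ interpolates $F$ on $\{\xi_1,\dots,\xi_q\}^d$, and we let $\x_j$ be the point corresponding to $\bm c_j$. Moreover, $f(\x)=\E F(\z)$ for a random $\z$ with independent coordinates. If $\z'$ belongs to $\y$ in the same way and is independent of $\z$, then $\Delta_{\uu_0,\dots,\uu_r}f(\x,\y)=\E\,\Delta_{\uu_0,\dots,\uu_r}F(\z,\z')$. Hence $\|f\|_\infty\le8$ and $\Omega_r(f)\le\Omega_r(F)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le r\le s<d$ and $N\ge(d/s)^2$. There are $f\in\Pi_N$ and a finitely supported probability measure $\mu$ such that
\[
\dist_{\Lp2\mu}(f,V_s)\ge1\quad\text{and}\quad\Omega_r(f)\lesssim1/\rho_r(d/s).
\]
\end{theorem}

\begin{proof}
If $d<24s$, we take $f(\x)=x_1\cdots x_d$ and the uniform distribution on $\{-1,1\}^d$. Then $f$ has norm one, is orthogonal to $V_s$, and $\Omega_r(f)\le2^{r+1}$.

Otherwise we use Lemma~\ref{lem:code} with $m=3s$ and $q=\lceil(d/s)^2/4\rceil$. Note that $2q\le N$ and $q\ge\mathrm ed/s$. The restriction of $V_s$ to the grid has dimension at most
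\[
\sum_{k\le s}\binom dk(q-1)^k\le\Bigl(\frac{\mathrm edq}{s}\Bigr)^s\le q^{2s}<q^m .
\]
Hence there are numbers $\gamma_j$ with $\sum_j|\gamma_j|=1$ and $\sum_j\gamma_jg(\x_j)=0$ for all $g\in V_s$. We choose signs with $\sigma_j\gamma_j=|\gamma_j|$ and set $\mu=\sum_j|\gamma_j|\delta_{\x_j}$. For every $g\in V_s$ it follows that $1=\sum_j\gamma_j(f-g)(\x_j)\le\|f-g\|_{\Lp2\mu}$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result, which contains \eqref{eq:main} as the case $N=\infty$.

\begin{corollary}\label{cor:main}
For $1\le r\le s<d$ and $(d/s)^2\le N\le\infty$ we have
\[
\sup\bigl\{E_{N,s}(f)\colon f\in\Pi_N,\ \Omega_r(f)\le1\bigr\}\asymp\rho_r(d/s).
\]
By \eqref{eq:minimax}, the same holds for the least-squares error under the least favorable distribution.
\end{corollary}

\begin{remark}
The condition on $N$ cannot simply be dropped. For $N=2$ and $r=s=1$ the supremum is bounded in $d$ by \cite{KR}. We do not claim that $(d/s)^2$ is the smallest admissible bandwidth.
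\end{remark}

\subsection{Linear Methods}

The truncated ANOVA decomposition for a fixed weight depends linearly on $f$, and so does the truncated anchored decomposition. No method of this kind reaches the order of Corollary~\ref{cor:main}.

\begin{theorem}\label{thm:linear}
Let $1\le r\le s<d$. There is a linear map $\mathrm A\colon C(Q)\to V_s$ such that
\begin{equation}\label{eq:linear}
\|f-\mathrm Af\|_\infty\le W\,\Omega_r(f)\quad\text{for all } f\in C(Q)
\end{equation}
with $W\lesssim(d/s)^r$. Conversely, if a linear map into $V_s$ satisfies \eqref{eq:linear}, then $W\ge2^{-r-3}(d/s)^r$.
\end{theorem}

\begin{proof}
We form cells with $t=r+1$ and put $L=2^t\,t!$. For fixed $\x$ and $0\le j\le n$, let $\alpha(j)$ be the mean of $f(\x_{\uu},\bm0)$, where $\uu$ is the union of $j$ randomly chosen cells. Let $\pi$ be the polynomial of degree at most $r$ that interpolates $\alpha$ at $0,\dots,r$, and set $\mathrm Af(\x)\coloneqq\pi(n)$. This defines a linear map into $V_s$. The function $\beta=\alpha-\pi$ satisfies $\beta(n)=f(\x)-\mathrm Af(\x)$.

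For $\ell L\mid n$, we choose $L$ disjoint groups of $\ell$ cells at random, set the other variables to zero, and apply Lemma~\ref{lem:few}. If $j$ of the $L$ groups are selected at random, then the probability that the selection meets a set $J$ in a prescribed subset is a polynomial in $j$ of degree $|J|$. Hence $j\mapsto\beta(\ell j)$, $0\le j\le L$, is within $3^L\Omega_r(f)$ of a polynomial of degree at most $r$. Since $\beta(0)=\dots=\beta(r)=0$, the case $\ell=1$ also gives $|\beta(r+1)|\lesssim\Omega_r(f)$. Lemma~\ref{lem:extra} now yields $|\beta(n)|\lesssim n^r\,\Omega_r(f)$.

For the converse, \eqref{eq:linear} implies that $\mathrm A$ is the identity on $V_r$ and has norm at most $1+2^{r+1}W$. The function $x_1\cdots x_d$ shows $2^{r+1}W\ge1$, so the norm is at most $2^{r+2}W$. Let $q=4d$. We compose $\mathrm A$ with the extension \eqref{eq:fejer} and with the restriction to the grid. This gives an operator on the functions on $G$ that has the same norm bound, fixes functions of order $r$, and has values of order $s$.

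Following \cite{Ru}, we average the conjugates of this operator over the group that permutes the $q$ values in each coordinate separately. The average $\mathrm B$ retains the three properties and commutes with the group. The ANOVA subspaces of the uniform distribution on $G$ are absolutely irreducible and pairwise inequivalent, so $\mathrm B$ acts as a scalar on each of them. Thus $\mathrm B=\sum_{|\vv|\le s}c_{\vv}\mathrm P_{\vv}$, where $\mathrm P_{\vv}$ averages over the variables outside $\vv$. For $|\uu|=r$ we have $\sum_{\vv\supseteq\uu}c_{\vv}=1$. Summation over these $\uu$ gives
\[
\sum_{\vv}|c_{\vv}|\ge\binom dr\Big/\binom sr\ge(d/s)^r .
\]
Let $F(\z)$ be the sign of $c_{\vv}$ for $\vv=\{i\colon z_i=1\}$, and zero if $|\vv|>s$. Then $\mathrm P_{\vv}F(1,\dots,1)$ is within $2d/q=1/2$ of the sign of $c_{\vv}$. We conclude that $2^{r+2}W\ge\mathrm BF(1,\dots,1)\ge\frac12(d/s)^r$.
\end{proof}

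\section{Learning from Scattered Data}\label{sec:learn}

In this section we fix $r\ge2$ and assume that the nodes are drawn independently from a probability measure $\mu$ on $Q$.

\subsection{Arbitrarily Distributed Nodes}

Let $M(d,N,\eps)$ be the smallest number of samples $(\x_j,f(\x_j))$ from which some method produces an approximation $\tilde f$ with
\[
\E\,\|f-\tilde f\|^2_{\Lp2\mu}\le\frac1{200}
\]
for every $\mu$ and every $f\in\Pi_N$ with $\|f\|_\infty\le1$ and $\Omega_r(f)\le\eps$. We use the following result \cite[Theorem 11.3]{GKKW}. Let $|f|\le1$, and let $\tilde f$ be the least-squares fit to $M$ samples in a linear space $V$, clipped to $[-1,1]$. Then
\begin{equation}\label{eq:ls}
\E\,\|f-\tilde f\|^2_{\Lp2\mu}\le c\,\frac{(1+\log M)\dim V}{M}+8\dist_{\Lp2\mu}(f,V)^2
\end{equation}
with an absolute constant $c$. This remains true if the values carry independent centered noise of variance at most one.

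\begin{theorem}\label{thm:samples}
For every $r\ge2$ there is a constant $C_0$ with the following property. Let $0<\eps\le1$, $\eta=\eps^{1/(r-1)}$, $d\ge C_0/\eta$ and $C_0/\eta^2\le N<\infty$. Then
\[
\log M(d,N,\eps)\asymp d\,\eps^{1/(r-1)}\log N .
\]
The upper bound is achieved by clipped least squares in $\Pi_{N,s}$ with $s\asymp d\eta$.
\end{theorem}

\begin{proof}
Let $s=\min\{d,\lceil C_1d\eta\rceil\}$ with $C_1\ge1$. For $C_0\ge r$ we have $s\ge r$. If $C_1$ is large enough, Theorem~\ref{thm:upper} gives $E_{N,s}(f)\le1/100$, and for $s=d$ this is trivial. Furthermore, $\dim\Pi_{N,s}\le(\mathrm edN/s)^s\le N^{2s}$, because $\mathrm ed/s\le\mathrm e/\eta\le N$. By \eqref{eq:ls}, a constant multiple of $N^{4s}$ samples is sufficient.

For the lower bound we use Lemma~\ref{lem:code} with $m=\lfloor c_1d\eta\rfloor$ and $q=\lfloor N/2\rfloor$. We choose $c_1\le1/8$ so small that the resulting polynomials have $\Omega_r(f)\le\eps$. Then we choose $C_0$ so large that $m\ge c_1d\eta/2$ and $q\ge(d/m)^2$. Let $\mu$ be uniform on the $q^m$ nodes, let the signs be independent and uniform, and consider the target $f/8$. If $M\le q^m/2$, then at least half of the nodes are not observed, and the values $\pm1/8$ there are independent of the data. The mean square error, averaged over the signs, is thus at least $1/128$. Hence $M(d,N,\eps)>q^m/2\ge N^{m/2}$, where we used $q\ge64$.
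\end{proof}

\begin{remark}
For fixed $\eps\in(0,1]$ and fixed $N\ge C_0/\eta^2$, the number of samples is exponential in $d$, even if $\mu$ is known. For $N=d^2$ and $\eps=\eps_d\le1$, it is polynomial in $d$ if and only if $\eps_d\,d^{r-1}$ is bounded. Here the case $d\eta<C_0$ follows from monotonicity in $\eps$. In contrast, suppose that $\mu$ is a product measure and that $\eps$ is below a constant depending only on $r$. Then $\mathcal O((dN)^r\log(dN))$ samples suffice by Observation~\ref{obs} and \eqref{eq:ls}.
\end{remark}

\subsection{Nodes with Bounded Dependence}

Finally, we consider the passage from independent to arbitrary variables. Let $W_r(d,H)$ be the smallest constant such that
\[
\dist_{\Lp2\mu}(f,V_r)\le W_r(d,H)\,\Omega_r(f)
\]
for all $f\in C(Q)$ and all $\mu$ with $\mu\le\mathrm e^H\omega$ for some product probability measure $\omega$.

We need Rosenthal's inequality with the constant from \cite{JSZ}. For $p>2$ and independent centered random variables $X_i$ it states that
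\[
\Bigl\|\sum_iX_i\Bigr\|_p\le c\,\frac p{\log p}\max\Bigl\{\Bigl\|\sum_iX_i\Bigr\|_2,\Bigl(\sum_i\|X_i\|_p^p\Bigr)^{1/p}\Bigr\}.
\]
Interpolation between $p=2$ and $p=\infty$ gives $(\sum_i\|f_{\{i\}}\|_p^p)^{1/p}\le2\|f\|_p$. Hence the norm of $\mathrm T_1$ on $\Lp p\omega$ is at most a number $\kappa$ with $1\le\kappa\lesssim p/\log p$.

\begin{lemma}\label{lem:Lp}
Let $1\le r<d$, $p\ge3$, and let $\omega$ be a product probability measure. Every $f\in C(Q)$ satisfies
\[
\dist_{\Lp p\omega}(f,V_r)\lesssim\kappa^{r-1}\log(d)\,\Omega_r(f).
\]
\end{lemma}

\begin{proof}
We use induction on $r$. The cases $r=1$ and $\Omega_r(f)=0$ follow from Theorem~\ref{thm:upper}. Let $r\ge2$ and $\Omega_r(f)=1$. For a partition $P=(\vv_1,\dots,\vv_r)$ of $\D$ into possibly empty sets we define
\[
\mathrm D_Pf(\x)\coloneqq\sum_{I\subseteq\{1,\dots,r\}}(-1)^{r-|I|}f(\x_{\vv(I)},\bm0).
\]

\emph{Approximation of $\mathrm D_Pf$.} As a function of $\x_{\vv_i}$ alone, $\mathrm D_Pf$ has $\Omega_1\le1$. By Theorem~\ref{thm:upper} and a partition of unity in the other variables, there is a continuous function $g_i$ that is additive in $\x_{\vv_i}$ and satisfies $\|\mathrm D_Pf-g_i\|_\infty\lesssim\log d$. Let $\mathrm S_i$ be the operator $\mathrm T_1$ acting on the variables $\x_{\vv_i}$. These operators commute, have norm at most $\kappa$, and satisfy $\mathrm S_ig_i=g_i$. Therefore $g\coloneqq\mathrm S_2\cdots\mathrm S_rg_1=\mathrm S_1\cdots\mathrm S_rg_1$ belongs to $V_r$, and
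\[
\|g_1-g\|_p\le\sum_{i=2}^r\kappa^{i-2}\,\|(\mathrm{Id}-\mathrm S_i)(g_1-g_i)\|_p\lesssim\kappa^{r-1}\log d .
\]
The same bound follows for $\|\mathrm D_Pf-g\|_p$.

\emph{Reduction of the order.} Let $P$ be obtained by assigning the variables independently and uniformly to $r$ labels, and put
\[
f^*\coloneqq f-\frac{r^r}{r!}\,\E_P\,\mathrm D_Pf .
\]
By the first step and the induction hypothesis, it remains to show $\Omega_{r-1}(f^*)\lesssim1$.

Fix a difference $\Delta$ over groups $\uu_1,\dots,\uu_r$, and let $\uu_0$ contain the remaining variables. Inside each $\uu_a$ we shift the labels of $P$ cyclically by an independent uniform amount. The resulting partition $P'$ has the same distribution as $P$. We condition on $P$ and consider the functional
\[
\Lambda(g)\coloneqq\Delta\Bigl(g-\frac{r^r}{r!}\,\E_{P'}\,\mathrm D_{P'}g\Bigr),
\]
which has norm $\mathcal O(1)$ on $C(Q)$. By Lemma~\ref{lem:few} for the $r(r+1)$ sets $\uu_a\cap\vv_i$, it suffices to prove $\Lambda(g)=0$ whenever $g$ depends on at most $r$ of these sets.

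If none of them lies in some $\uu_a$ with $a\ge1$, then $\Delta$ annihilates both $g$ and $\mathrm D_{P'}g$. Otherwise exactly one of them lies in each of $\uu_1,\dots,\uu_r$, and their labels in $P'$ are independent and uniform. If some label is missing, then $\mathrm D_{P'}g=0$. With probability $r!/r^r$ all labels occur. In that case every term of $\mathrm D_{P'}g-g$ is independent of one of $\uu_1,\dots,\uu_r$, so that $\Delta\mathrm D_{P'}g=\Delta g$. Hence $\Lambda(g)=0$.
\end{proof}

\begin{theorem}\label{thm:H}
For $2\le r<d$ and $3\le H\le d\log d$ we have
\[
\Bigl(\frac H{\log H}\Bigr)^{r-1}\lesssim W_r(d,H)\lesssim\Bigl(\frac H{\log H}\Bigr)^{r-1}\log d .
\]
\end{theorem}

\begin{proof}
For $p=H$ we have $\|\cdot\|_{\Lp2\mu}\le\|\cdot\|_{\Lp p\mu}\le\mathrm e\,\|\cdot\|_{\Lp p\omega}$, so the upper bound follows from Lemma~\ref{lem:Lp}.

For the lower bound, let $d'=\lfloor H/(2\log H)\rfloor\le d$. If $d'<24r$, it suffices to take $x_1\cdots x_d$ and the uniform distribution on $\{-1,1\}^d$. Otherwise we use the construction from Theorem~\ref{thm:lower} with $s=r$ in the first $d'$ variables, and let the other variables be zero almost surely. The measure $\mu$ lives on a tensor grid with $q^{d'}\le H^{2d'}\le\mathrm e^H$ points. Thus $\mu\le\mathrm e^H\omega$ for the uniform distribution $\omega$ on this grid, and $W_r(d,H)\gtrsim(d')^{r-1}$.
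\end{proof}

\section{Summary}

In this paper we asked to what extent weak interactions of $r+1$ groups of variables justify an ANOVA model of order $s$ when the distribution of the data is arbitrary. For fixed $r$ and all $r\le s<d$, we found the exact order of the constant in the corresponding Whitney inequality. It is $\log(2d/s)$ for $r=1$ and $(d/s)^{r-1}$ for $r\ge2$, while linear methods achieve $(d/s)^r$ and no better.

For $r\ge2$ and bounded polynomials in the range of Theorem~\ref{thm:samples}, least squares with a superposition threshold of order $d\eps^{1/(r-1)}$ is optimal among all learning methods, up to a constant factor in the exponent of the sample size. The sharp constant for bandwidths below $(d/s)^2$ is not determined here, and a factor $\log d$ remains between the bounds of Theorem~\ref{thm:H}.

\end{document}
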